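# Bid caps and the all-pay regime of lowest unique bid auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a lowest unique bid auction, each bid costs a fee $c$, and an item of value $V$ goes to the lowest bid placed by a single player. With one bid per player, the equilibrium histogram is almost flat up to a sharp cutoff. We ask how this picture depends on the cap $m$ on bids per player. We consider a large Poissonian pool of players who may abstain, neglect the price paid by the winner, and let $R=V/c$ grow. Our results hold for every symmetric equilibrium. If $m=R^{o(1)}$, the flat histogram and its cutoff $R/\ln R$ survive to leading order. Without a cap, the mean number of bids on $k$ is $\max\{\ln(R/k),0\}$, up to a total excess of $\frac12\ln R+O(1)$ bids. On average only $O(\ln^2R)$ players then take part, and the largest spender wins with probability tending to one, as in an all-pay auction. For the uncapped game we also find the limiting histogram for any fixed number $N\ge3$ of players, price included, when the fee is at least two bid increments.

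---

Games with many players often become solvable when the population is allowed to fluctuate. With Poissonian statistics, the numbers of players selecting different options are independent [1]. This simplification is lost when each player can select several options and correlate them. Such correlations might be a small correction, or they might produce a different equilibrium altogether.

Lowest unique bid auctions are a natural test case. With one bid per player, the Poissonian equilibrium obeys a recurrence found by Östling *et al.* [2] (see also [3]). Pigolotti *et al.* [4] determined its initial condition and found that $N$ bids spread almost evenly up to a sharp cutoff near $N/\ln N$. In their data, each player could place a limited number of bids. They treated these as independent, supported by a simulation in which 20 players each draw five distinct numbers from a common distribution. That simulation does not let players choose how to arrange their bids. Yet the arrangement matters, because one bid can cancel a rival's unique bid and so clear the way for another.

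Less is known when players have this freedom. Eichberger and Vinogradov [5] solved the game in which only blocks $\{1,\dots,k\}$ are allowed. Scarsini, Solan and Vieille [6] allowed arbitrary sets. They found the unique symmetric equilibrium for two players, which consists of such blocks. They also proved that, except for very cheap items, no symmetric equilibrium has this form with three or more players. Later work gives qualitative restrictions on strategies and payoffs [7] and numerical learning schemes [8]. To our knowledge, neither the equilibrium histogram for three or more players nor its dependence on a cap has been determined, even asymptotically.

In this Letter, we ask how large the cap can be without changing the solution of [4], and what replaces that solution when the cap is removed. We obtain inequalities that every symmetric equilibrium must satisfy, and show that they fix the histogram in both regimes. For caps growing more slowly than any power of the number of bids, the histogram remains flat. Without a cap it is logarithmic, and almost all bids come from a few players covering long blocks of numbers.

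We formulate the game as follows. The number of potential players is Poissonian with mean $\lambda$. Each chooses a possibly empty set $S\subset\{1,\dots,K\}$ with $|S|\le m$ and pays $c|S|$. Let $n_k$ be the number of bids on $k$. The winning number $W$ is the smallest $k$ with $n_k=1$, and $W=\infty$ if there is none. The winner receives $V$: as in [4], we neglect the price, which is restored in Result 4.

We set $R=V/c$ and $L=\ln R$, and take $R$ to be a large integer. We assume $K\ge2R$ and $\lambda>R$, so that neither numbers nor players are scarce. Limits refer to $R\to\infty$, and implied constants are absolute.

A symmetric equilibrium exists [1], and we fix an arbitrary one. The numbers of players choosing the various sets $S$ are independent Poisson variables, with means $\mu(S)$. Thus $n_k$ is Poissonian with mean
$$f_k=\sum_{S\ni k}\mu(S),$$
although different $n_k$ may be correlated. We write $F_k=f_1+\dots+f_k$.

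The opponents of a player are distributed like the whole population $\omega$. More precisely, if a function $h$ of a player's set and of her opponents' sets is summed over all players, the mean of the sum is $\sum_S\mu(S)\,\mathbb E\,h(S,\omega)$. This is the Mecke formula [9].

Let $\pi(S)$ be the probability that $S$ wins against $\omega$. Since players can abstain, their total expected payoff $V\,\mathbb P(W<\infty)-c\sum_kf_k$ is nonnegative. Hence $\sum_kf_k\le R<\lambda$, so abstention has positive probability and the equilibrium payoff is zero. The same accounting appears in [6]. The equilibrium conditions are therefore
$$\pi(S)\le \frac{|S|}{R}\quad\text{for }|S|\le m,\qquad\text{with equality if }\mu(S)>0, \tag{1}$$
and
$$\sum_kf_k=R\,\mathbb P(W<\infty). \tag{2}$$

For $m=1$, Eq. (1) gives
$$f_1=\ln R,\qquad f_{k+1}=\ln\left(e^{f_k}-f_k\right). \tag{3}$$
This is the solution of [4] for a mean of $R-1$ bidders, truncated at $K$. It ceases to be an equilibrium as soon as two bids are allowed, since against it
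$$\pi(\{1,2\})=\frac1R+\frac{1-1/R}{R-\ln R}>\frac2R .$$

Nevertheless, the histogram is constrained for any cap. In the *Supplementary material* we prove that
$$f_k\le L_+:=L+\ln(2L+2)\qquad\text{for all }k, \tag{4}$$
and that, for $1\le k\le R$,
$$1-\frac{F_k}{R}\;\le\;\mathbb P(W>k)\;\le\;\left(\frac{3m}{k}\,e^{F_k/k}\right)^{1/2}. \tag{5}$$
The left inequality says that low numbers cannot win more often than their fees pay for. The right one says that, with a small cap, they avoid winning only if they are crowded. Together they give the following.

**Result 1.** *For every cap $m$ and every symmetric equilibrium,*
$$\frac1R\sum_k\left|f_k-L\,\mathbf 1_{\{k\le R/L\}}\right|=O\!\left(\frac{\ln m+\ln\ln R}{\ln R}\right). \tag{6}$$
*If $m=o(R)$, then for each $\varepsilon>0$,*
$$\mathbb P\!\left(W\le(1+\varepsilon)\frac{R}{\ln(R/m)}\right)\to1 .$$
*Moreover, $W/R\to0$ in probability if and only if $m=o(R)$.*

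The flat histogram thus holds to leading order for all $m=R^{o(1)}$, however the players correlate their bids.

We now turn to large caps. Let $G$ be the smallest number receiving no bid. A player who covers $\{1,\dots,k\}$ cancels every rival bid in that range, so she wins exactly when her opponents have $G\le k$. This deviation was used in [6] to bound the highest bid. Applying it at every $k\le\min(m,R)$, we get
$$e^{-f_k}\le\mathbb P(G\le k)\le\frac kR. \tag{7}$$

Suppose that $m\ge R$. This amounts to having no cap, since more than $R$ bids cost more than the item. Write $x_+=\max(x,0)$. By (7),
$$\delta_k:=f_k-\big(\ln(R/k)\big)_+\ge0 .$$
These lower bounds use up almost all the bids that (2) allows. Indeed,
$$\sum_k\delta_k=D-R\,\mathbb P(W=\infty),\qquad D:=\ln\frac{R!\,e^R}{R^R},$$
and Stirling's bounds give $\frac12\ln(2\pi R)\le D\le1+\frac12L$.

To estimate the remaining term, choose $k\in(R,2R]$ with $f_k=\delta_k\le D/R$. Since $W=\infty$ excludes $n_k=1$,
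$$\frac1R\ge\pi(\{k\})\ge\mathbb P(W=\infty)-\mathbb P(n_k\ge2)\ge\mathbb P(W=\infty)-\frac{D^2}{2R^2}.$$
This proves our second result.

**Result 2.** *If $m\ge R$, every symmetric equilibrium satisfies*
$$f_k=\big(\ln(R/k)\big)_++\delta_k,\qquad\delta_k\ge0,\qquad D-1-\frac{D^2}{2R}\le\sum_k\delta_k\le D. \tag{8}$$

For $R=1000$, the logarithmic profile accounts for all but fewer than five of about a thousand expected bids.

Equation (8) concerns only the mean histogram, but its error is small enough to determine the correlations too. It makes (7) nearly an equality for most $k$, so an empty number is rarely followed by an occupied one. This forces large bidders to leave almost no holes.

To state this, let $J=\lceil R^{3/4}\rceil$. Define the *reach* $r(S)$ as the largest $k\in[J,R]$ such that $\{J,\dots,k\}\subset S$, with $r(S)=0$ if $J\notin S$. Call a bid of $S$ *stray* if it lies outside $[J,r(S)]$.

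**Result 3.** *If $m\ge R$, the following hold along any sequence of symmetric equilibria.*

*(a) The mean number of players who bid is at least $\ln R$ and at most $O(\ln^2R)$.*

*(b) The mean total number of stray bids is $O(R^{3/4}\ln R)$.*

*(c) With probability tending to one, the player with the most bids wins.*

*(d) Let $\ell_1\ge\ell_2\ge\cdots$ be the numbers of bids of the players, padded with zeros, and let $T$ be their sum. Let $X_i=U_1\cdots U_i$, with the $U_i$ independent and uniform on $(0,1)$. Then, jointly in distribution,*
$$\frac{\ell_i}{R}\to X_i,\qquad\frac WR\to X_2,\qquad\frac TR\to\sum_iX_i. \tag{9}$$

The limit is an all-pay auction [10], in which everybody pays a stake and the highest stake wins. The $X_i$ form a Poisson process of intensity $dx/x$ on $(0,1]$. A newcomer who spends $xV$ therefore wins with probability $x$ and breaks even.

The rescaled winning number has limiting density $\ln(1/x)$, so its scale is larger by a factor $\ln R$ than in the single-bid game. The sum $\sum_iX_i$ follows the Dickman distribution, whose density on $(0,1]$ equals $e^{-\gamma}$, where $\gamma$ is Euler's constant [11]. The fees thus fall short of the item's value with limiting probability $e^{-\gamma}\approx0.56$.

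Finally, the uncapped histogram can be found without assuming a large pool or a negligible price. We measure money in bid increments.

**Result 4.** *Let $V$ be an integer, let players choose arbitrary subsets of $\{1,\dots,V-1\}$, and let the winner receive $V-W$. Suppose that $c\ge2$ and $V/c\to\infty$. Let the number of players be either a fixed $N\ge3$ or Poissonian with a fixed mean $\lambda>0$. In any symmetric equilibrium, the probability $q_k$ that a given player bids on $k$ satisfies*
$$\frac cV\sum_k|q_k-\bar q_k|\to0,$$
*where, with $x_k=c\ln[V/(V-k)]$,*
$$\bar q_k=\left(1-x_k^{1/(N-1)}\right)_+\qquad\text{or}\qquad\bar q_k=\frac1\lambda\left(\ln\frac1{e^{-\lambda}+x_k}\right)_+, \tag{10}$$
*respectively.*

The first profile is the one obtained by restricting players to blocks, as in [5]. Although that restriction fails in every symmetric equilibrium [6], it gives the correct limiting histogram for all of them.

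To summarize, the flat equilibrium of lowest unique bid auctions depends on the cap. In the Poissonian game with free entry, it persists for any cap $R^{o(1)}$, which supports the treatment of multiple bids in [4]. Removing the cap leaves the mean number of bids essentially unchanged, but reduces the mean number of bidders to $O(\ln^2R)$ and turns a lottery into a contest of spending. We have not determined the shape of the histogram for caps between $R^{o(1)}$ and $R$, nor closed the gap in Result 3(a). Asymmetric equilibria are also outside our analysis.

---

# Supplementary material for: Bid caps and the all-pay regime of lowest unique bid auctions

## I. Effect of a cap on the number of bids

In this section we prove (4), (5) and Result 1.

*Proof of (4).* Suppose that $f_k>0$, and take $S\ni k$ with $\mu(S)>0$. By (1),
$$\pi(S)-\pi(S\setminus\{k\})\ge1/R .$$
The two sets have the same outcome whenever at least two opponents bid on $k$. Hence $(1+f_k)e^{-f_k}\ge1/R$, that is, $f_k\le L+\ln(1+f_k)$. Inserting $f_k\le R$ on the right gives $f_k\le2L+1$. Inserting this improved bound gives (4).

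*Proof of (5).* A set $S$ wins with a bid not exceeding $k$ exactly when $S\cap[1,k]$ wins. By the Mecke formula and (1),
$$\mathbb P(W\le k)=\sum_S\mu(S)\,\pi(S\cap[1,k])\le\frac{F_k}{R}. \tag{S1}$$
This is the left inequality.

For the right one, put $Q=\mathbb P(W>k)$. If $Q<2/R$, then $Q^2\le3m/k$ and we are done. Otherwise, for every $j\le k$,
$$\frac1R\ge\pi(\{j\})\ge Q-\mathbb P(n_j\ge1)\ge Q-f_j .$$
Thus $f_j\ge Q/2$ and $f_j/(1+f_j)\ge Q/3$. Consider
$$Z=\sum_{j\le k}\frac{\mathbf 1_{\{n_j=1\}}}{1+f_j},$$
which vanishes exactly when $W>k$. By Jensen's inequality,
$$\mathbb EZ=\sum_{j\le k}\frac{f_je^{-f_j}}{1+f_j}\ge\frac Q3\,k\,e^{-F_k/k}. \tag{S2}$$

The Poincaré inequality for Poisson processes [9] states that
$$\operatorname{Var}Z\le\sum_S\mu(S)\,\mathbb E(\nabla_SZ)^2,$$
where $\nabla_SZ$ is the change in $Z$ when one player with set $S$ is added. Here
$$\nabla_SZ=\sum_{j\in S,\;j\le k}\frac{\mathbf 1_{\{n_j=0\}}-\mathbf 1_{\{n_j=1\}}}{1+f_j}.$$
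This sum has at most $m$ terms, so the Cauchy–Schwarz inequality gives
$$\operatorname{Var}Z\le m\sum_{j\le k}\frac{f_j\,\mathbb P(n_j\le1)}{(1+f_j)^2}=m\,\mathbb EZ .$$
By Chebyshev's inequality, $Q=\mathbb P(Z=0)\le m/\mathbb EZ$. Together with (S2), this proves (5).

*Proof of Result 1.* Let $k_0=\lfloor(1-1/L)R/L_+\rfloor$ and $\eta=(\ln m+\ln L)/L$. By (4) and (S1), $\mathbb P(W>k_0)\ge1/L$. The right inequality in (5) then yields
$$F_{k_0}\ge k_0\ln\frac{k_0}{3mL^2}\ge R-O(\eta R).$$
Since $f_k\le L_+$, $k_0L_+\le R$ and $\sum_kf_k\le R$,
$$\sum_{k\le k_0}|L_+-f_k|+\sum_{k>k_0}f_k\le2(R-F_{k_0})=O(\eta R).$$
The profiles $L_+\mathbf 1_{\{k\le k_0\}}$ and $L\,\mathbf 1_{\{k\le R/L\}}$ differ by a total of $O(R\ln L/L)$. This proves (6).

If $m=o(R)$, apply (5) at $k=\lceil(1+\varepsilon)R/\ln(R/m)\rceil$, which is eventually at most $R$. Using $F_k\le R$,
$$\mathbb P(W>k)^2\le3\left(\frac mR\right)^{\varepsilon/(1+\varepsilon)}\ln\frac Rm\to0 .$$
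As $\varepsilon$ is arbitrary, the rounding is immaterial. In particular, $W/R\to0$ in probability.

Conversely, suppose that $m\ge\beta R$ along a subsequence, with $0<\beta\le1$. By (2), (S1) and (7),
$$\mathbb P\!\left(\frac{\beta R}2<W<\infty\right)\ge\frac1R\sum_{j>\beta R/2}f_j\ge\int_{\beta/2}^{\beta}\ln\frac1x\,dx-o(1).$$
The integral is positive, so $W/R$ does not tend to zero. ∎

## II. Number of active players

Here and in Sec. III we assume $m\ge R$. We first prove Result 3(a).

Let $\nu$ be the mean number of players with a nonempty set. Clearly $\nu\ge f_1\ge L$. For $k\ge2$, let $s_k$ be the mean number of players who bid on $k$ but not on $k-1$. Considering the smallest bid of each player gives
$$\nu\le f_1+\sum_{k\ge2}s_k .$$

For $2\le k\le R$, the events $\{n_k=0\}$ and $\{n_{k-1}=0,\ n_k\ge1\}$ are disjoint, and each implies $G\le k$. By (7),
$$e^{-f_k}+e^{-f_{k-1}}\left(1-e^{-s_k}\right)\le\frac kR .$$
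Substituting $e^{-f_k}=(k/R)e^{-\delta_k}$, we obtain
$$1-e^{-s_k}\le\frac k{k-1}\,e^{\delta_{k-1}}\left(1-e^{-\delta_k}\right)\le2e^{\delta_{k-1}}\delta_k .$$

If $\delta_{k-1}$ and $\delta_k$ are both at most $1/5$, the right side is below $1/2$. In that case $s_k\le2(1-e^{-s_k})\le5\delta_k$. By (8) there are at most $10D$ other indices $k\le R$, and for them $s_k\le f_k\le L+\delta_k$. For $k>R$ we have $s_k\le f_k=\delta_k$. Therefore
$$\nu\le L+5D+10DL=O(L^2).\qquad∎$$

## III. Formation of blocks

*Stray bids.* For $J\le k\le R$, let $\mathcal S_k$ be the family of sets in which $k$ is a stray bid, and put $H_k=\sum_{S\in\mathcal S_k}\mu(S)$. For each $S\in\mathcal S_k$, fix a number $i(S)\in[J,k)$ missing from $S$.

Let $A_k$ be the event that exactly one player bids on $k$, her set $S$ belongs to $\mathcal S_k$, and nobody bids on $i(S)$. The number of players bidding on at least one of $k$ and $i$ is Poissonian with mean at most $f_k+f_i$. By the Mecke formula and (8),
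$$\mathbb P(A_k)=\sum_{S\in\mathcal S_k}\mu(S)\,\mathbb P\big(n_k=n_{i(S)}=0\big)\ge H_k\,e^{-f_k}\,\frac JR\,e^{-D}.$$
The event $A_k$ is disjoint from $\{n_k=0\}$, and both imply $G\le k$. Thus (7) and $e^D\le e\sqrt R$ give
$$H_k\le\frac RJ\,e^D\left(e^{\delta_k}-1\right)\le e\,R^{3/4}\left(e^{\delta_k}-1\right).$$

If $\delta_k\le1$, the last factor is at most $2\delta_k$. There are at most $D$ other indices, and for them $H_k\le f_k\le L_+$. Hence $\sum_kH_k=O(R^{3/4}L)$. The total number $Y$ of stray bids therefore satisfies
$$\mathbb EY=\sum_{k<J}f_k+\sum_{k=J}^RH_k+\sum_{k>R}f_k\le JL_++O(R^{3/4}L)+D .$$
This proves Result 3(b), and shows that $Y/R\to0$ in probability.

*Lengths of the blocks.* For $J\le k\le R$, the mean number of players with reach at least $k$ is $\rho_k=f_k-H_k$. The preceding estimates give
$$\sum_{k=J}^R\big|\rho_k-\ln(R/k)\big|=o(R).$$
Since $\rho_k$ is nonnegative and nonincreasing, it follows that $\rho_{\lceil xR\rceil}\to\ln(1/x)$ for every $x\in(0,1]$.

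The positive reaches, divided by $R$, form a Poisson process. On every interval $[\varepsilon,1]$ it therefore converges in distribution to the Poisson process of intensity $dx/x$. The latter has unit rate in the variable $-\ln x$, so its ordered points are $X_i=U_1\cdots U_i$. Thus the ordered reaches $r_1\ge r_2\ge\cdots$ satisfy $r_i/R\to X_i$ jointly.

Each player's number of bids differs from her reach by at most $J+Y$. This proves the first limit in (9).

*The winner.* By (S1), $\mathbb P(W<J)\le JL_+/R\to0$. Also, $X_1>X_2>0$ almost surely. Hence, with probability tending to one,
$$W\ge J,\qquad r_2\ge J,\qquad r_1-r_2>2(J+Y).$$

On this event, the player with reach $r_1$ has the most bids. Every number in $[J,r_2]$ receives at least two bids. Every number in $(r_2,r_1]$ receives her bid, and any other bid on it is stray. Among the first $Y+1$ numbers of $(r_2,r_1]$, at least one carries no stray bid. She therefore wins, and
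$$r_2<W\le r_2+Y+1 .$$
This proves Result 3(c) and the second limit in (9).

*Total number of bids.* Fix $\varepsilon\in(0,1)$ and let $T_\varepsilon=\sum_i(r_i-\lfloor\varepsilon R\rfloor)_+$. For large $R$, this is the number of bids above $\varepsilon R$ that are not stray. The convergence of the reaches gives $T_\varepsilon/R\to\sum_i(X_i-\varepsilon)_+$. Moreover, $T\ge T_\varepsilon$, and by (8),
$$\mathbb E(T-T_\varepsilon)\le\mathbb EY+F_{\lfloor\varepsilon R\rfloor}\le\varepsilon\left(1+\ln\frac1\varepsilon\right)R+o(R).$$
Letting $\varepsilon\to0$ proves the last limit in (9). All three limits come from the same process of reaches, so they hold jointly. ∎

## IV. Fixed population and finite item value

In this section we prove Result 4.

Let $\psi$ be the generating function of the number of opponents, so that $\psi(z)=z^{N-1}$ or $\psi(z)=e^{\lambda(z-1)}$. In both cases $\psi$ is increasing and strictly convex on $[0,1]$. Define
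$$g(y)=1-\psi^{-1}(y)\qquad\text{for }\psi(0)\le y\le1,$$
with $g=1$ below this interval and $g=0$ above it. Then $\bar q_k=g(\psi(0)+x_k)$.

A given player wins with probability at most $1/N$ or $(1-e^{-\lambda})/\lambda$, respectively. In both cases this bound equals $\int_0^1\psi=\int_0^1g$.

Let $u\ge0$ be the equilibrium payoff, and set
$$v_k=V-k,\qquad a_k=\frac c{v_k},\qquad y_0=\frac u{v_1},\qquad y_k=y_{k-1}+a_k .$$
For large $V/c$ we have $u\le v_1-c$, so $y_1\le1$. Let $k^*$ be the largest index with $y_{k^*}\le1$. Since $a_k\ge c/V$, we have $k^*\le V/c\le V/2$. Consequently $a_{k^*+1}\le3c/V$.

We use summation by parts twice, in the following form. Suppose that all partial sums of a finite sequence $t_k$ are nonpositive.

- If $w_k$ is nonnegative and nonincreasing, then $\sum_kw_kt_k\le0$.
- If $w_k$ is nondecreasing and $\sum_kt_k=0$, then $\sum_kw_kt_k\ge0$.

*Upper bound on the bids.* Let $S$ be a set used in equilibrium, and let $\pi_k(S)$ be its probability of winning with the bid $k$. Put
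$$t_k=v_k\pi_k(S)-c\,\mathbf 1_{\{k\in S\}}-u\,\mathbf 1_{\{k=1\}} .$$
The $k$th partial sum is the payoff of $S\cap[1,k]$ minus $u$. It is nonpositive, and the full sum is zero. Taking $w_k=1/v_k$ gives $\pi(S)\ge y_0+\sum_{k\in S}a_k$. Averaging over $S$,
$$y_0+\sum_ka_kq_k\le\int_0^1g. \tag{S3}$$

*Block deviations.* Let $\Gamma_k$ be the probability that the opponents leave some number up to $k$ empty, with $\Gamma_0=0$. Then $\Gamma_k\ge\psi(1-q_k)$. The block $\{1,\dots,k\}$ wins at the first empty number it contains, so
$$\sum_{j\le k}v_j(\Gamma_j-\Gamma_{j-1})\le ck+u .$$
With $E_k=\Gamma_k-y_k$ for $k\ge1$ and $E_0=0$, this reads
$$\sum_{j\le k}v_j(E_j-E_{j-1})\le0\qquad\text{for all }k. \tag{S4}$$

In particular, $y_1\ge\Gamma_1\ge\psi(0)$. For $1\le k\le k^*$ we may therefore put $z_k=\psi^{-1}(y_k)$, and $\psi'(z_k)>0$ because $y_k>0$. By convexity,
$$\Delta_k:=\frac{\psi(1-q_k)-\psi(z_k)}{\psi'(z_k)}-(1-q_k-z_k)\ge0 .$$
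Rearranging and using $\psi(1-q_k)\le\Gamma_k$,
$$q_k\ge g(y_k)+\Delta_k-\frac{E_k}{\psi'(z_k)}. \tag{S5}$$

We claim that the last term can be dropped after summation with weights $a_k$. Let $M_j=\sum_{k=j}^{k^*}a_k/\psi'(z_k)$. Convexity gives
$$\frac{a_k}{\psi'(z_k)}\le z_k-z_{k-1}\quad(k\ge2),\qquad(1-z_j)\,\psi'(z_j)\le1 .$$
Since $c\ge2$, we also have $v_{j+1}a_j=c(1-1/v_j)\ge1$. Hence, for $j<k^*$,
$$M_{j+1}\le1-z_j\le\frac1{\psi'(z_j)}\le v_{j+1}(M_j-M_{j+1}).$$
As $v_j=v_{j+1}+1$, this says that $M_j/v_j$ is nonincreasing. By (S4) and summation by parts,
$$\sum_{k\le k^*}\frac{a_kE_k}{\psi'(z_k)}=\sum_{j\le k^*}\frac{M_j}{v_j}\,v_j(E_j-E_{j-1})\le0, \tag{S6}$$
as claimed.

*Comparison of the two bounds.* Because $g$ is nonincreasing, $a_{k+1}g(y_k)\ge\int_{y_k}^{y_{k+1}}g$. Since $0\le g\le1$ and $a_k$ increases, summing gives
$$\sum_{k=1}^{k^*}a_kg(y_k)\ge\int_{y_1}^1g-(a_{k^*+1}-a_1)\ge\int_{y_0}^1g-a_{k^*+1}.$$
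Combining this with (S3), (S5) and (S6), we obtain
$$\int_0^{y_0}(1-g)+\sum_{k\le k^*}a_k\Delta_k+\sum_{k>k^*}a_kq_k\le\frac{3c}V. \tag{S7}$$

All three terms are nonnegative. The first forces $\limsup y_0\le\psi(0)$. Since also $y_0\ge\psi(0)-a_1$, we have $y_0\to\psi(0)$. The other two, together with $a_k\ge c/V$, give
$$\sum_{k\le k^*}\Delta_k+\sum_{k>k^*}q_k\le3 .$$

Fix $\varepsilon>0$. By strict convexity, compactness and the boundedness of $\psi'$, there is a constant $\kappa>0$, depending only on $\varepsilon$ and $\psi$, such that $\Delta_k\ge\kappa$ whenever $|q_k-g(y_k)|\ge\varepsilon$. Therefore
$$\frac cV\sum_k|q_k-g(y_k)|\le\varepsilon+\frac cV\left(\frac3\kappa+3\right).$$
As $\varepsilon$ is arbitrary, the left side tends to zero.

It remains to replace $g(y_k)$ by $\bar q_k$. For $k\le V/c$ we have $y_k-y_0=x_k+O(c/V)$, so uniform continuity of $g$ gives $g(y_k)-\bar q_k\to0$ uniformly. For $k>V/c$, both $y_k$ and $x_k$ exceed one, and $g(y_k)=\bar q_k=0$. This proves Result 4. ∎
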